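# Peelability of random sparse matrix spaces: a polynomially wide gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A digraph is peelable if its vertices can be ordered so that every initial segment is covered exactly by disjoint cycles. This is Belabbas' sufficient condition for the associated sparse matrix space to contain a Hurwitz matrix. Poças, Ramos and Pequito proved that the condition is NP-complete, and observed that on small random digraphs it sets in shortly after their necessary conditions. We study large digraphs in which each of the $n^2$ edges, self-loops included, is present independently with probability $p$. We prove that peelability has a sharp threshold of order $(n\log n)^{-1/2}$, with a leading factor asymptotically between $1$ and $\sqrt2$. The necessary conditions already hold with high probability for $p\ge 3\log n/n$, so almost every digraph lies in the gap over a polynomially wide range of densities. The lower bound rests on an enumeration that connects the sparsest peelable digraphs with elimination trees. For each fixed $\varepsilon>0$, we also give a randomized polynomial-time algorithm that never answers incorrectly, and that decides peelability with high probability whenever $p\sqrt{n\log n}$ stays outside $(1-\varepsilon,\sqrt2+\varepsilon)$.

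## 1 Introduction

Structural systems theory asks what can be said about a linear system when only its interconnection pattern is known (Lin, 1974). For stability, the question is whether some matrix with a given zero pattern is Hurwitz. Belabbas (2013) gave two conditions on the digraph of the pattern. It is necessary that, for every $k$, some $k$ vertices be covered exactly by disjoint cycles. It is sufficient that these vertex sets can be chosen nested. For symmetric patterns, his conditions lead to a characterization of stability (Kirkoryan and Belabbas, 2014).

Poças, Ramos and Pequito (2026) call the two conditions *packability* and *peelability*, and show that neither is equivalent to stability. They strengthen the first to a condition on the Routh–Hurwitz table, and prove that the second is NP-complete. In their experiments on random digraphs with up to $20$ vertices, the two conditions set in at nearly the same number of edges, although the largest difference between the two proportions stays above $9\%$. Their peelability test is also much slower at intermediate densities. We ask how many random edges a large digraph needs in order to be peelable, and whether random instances are really hard.

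Random patterns have been analyzed in two other settings. For symmetric patterns with enough self-loops, Belabbas and Kirkoryan (2020) showed that stability, and hence peelability, appears at edge probability $\log n/n$. Belabbas (2026) studied both conditions for digraphs sampled from a fixed step-graphon, where all nonzero edge probabilities are constants. He found a model with four vertex types that separates the conditions, by forbidding edges between certain types. Neither result covers sparse directed patterns.

The closest work in method concerns bootstrap percolation, since a vertex without a self-loop can extend a nested sequence only if two edges join it to earlier vertices. Thresholds of order $(n\log n)^{-1/2}$ for such growth processes were found by Balogh, Bollobás and Morris (2012) and by Feige, Krivelevich and Reichman (2017), and sharpened by Angel and Kolesnik (2018). We follow their overall strategy. A count of structures of logarithmic size, in the manner of Aizenman and Lebowitz (1988), gives the lower bound, and a growth process with increasing offspring mean gives the upper bound.

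Peelability, however, is not a closure process. If vertex $1$ has a self-loop and forms a 2-cycle with each of the vertices $2$ and $3$, then either of them can follow $1$, but adding one blocks the other. Which vertices can be added depends on a perfect matching that changes at every step, and the main task is to count under this constraint.

**Main contributions.** Let $D(n,p)$ be the random digraph in which each of the $n^2$ edges is present independently with probability $p$, and write
$$p_*=\frac{1}{\sqrt{n\log n}}.$$
For every fixed $\varepsilon\in(0,1)$, we prove that the following hold with probability tending to one.

| Edge probability | Necessary conditions | Peelability |
|---|---|---|
| $3\log n/n\le p\le(1-\varepsilon)p_*$ | hold | fails |
| $p\ge(\sqrt2+\varepsilon)p_*$ | hold | holds |

The transition between the two rows is sharp (Theorem 6), but we do not determine its leading constant. In the first row, fewer than $\sqrt n$ vertices belong to any nested sequence at all (Theorem 4). Thus the difference in proportions measured by Poças et al. tends to $100\%$, and the two transitions separate by a factor of order at least $\sqrt n/\log^{3/2}n$.

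The lower bound comes from an enumeration. We encode each sparsest connected peelable digraph by an oriented tree with a word at every vertex, and show that the admissible systems of words on a tree are exactly as numerous as its elimination trees. It follows that there are at most $2^kk^{O(1)}(k!)^2$ such digraphs on $k$ labelled vertices (Theorem 3).

Finally, for $p\le(1-\varepsilon)p_*$ and for $p\ge(\sqrt2+\varepsilon)p_*$, we decide peelability with high probability in polynomial time (Theorem 7). This range includes densities at which the backtracking test of Poças et al. takes time at least $\exp(n^{1/2-o(1)})$.

**Organization.** Section 2 collects definitions and two known theorems. Section 3 reduces the lower bound to a class of sparse digraphs, which Section 4 counts. Sections 5 and 6 prove the lower and upper bounds. Section 7 proves sharpness and compares the threshold with the necessary conditions. Section 8 gives the algorithm.

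## 2 Preliminaries and notation

Digraphs may have self-loops, and a vertex with a self-loop is *rooted*. For a digraph $G=(V,E)$, the sparse matrix space $\Sigma_G$ consists of the real matrices with $a_{uv}=0$ for all $(u,v)\notin E$. We write $G[S]$ for the subgraph induced by $S$. The words *connected* and *component* refer to the underlying undirected graph unless we say "strongly".

A *full cycle packing* is a set of vertex-disjoint cycles covering every vertex. Following Poças et al. (2026), a sequence $(v_1,\dots,v_k)$ of distinct vertices is a *peeling chain* if $G[\{v_1,\dots,v_t\}]$ has a full cycle packing for every $t\le k$. The chain is *complete* if it contains all vertices, and $G$ is *peelable* if it has a complete peeling chain. Adding edges preserves peelability.

The bipartite graph $B(G)$ has a row vertex $r_v$ and a column vertex $c_v$ for each $v\in V$, and an edge $r_uc_v$ for each $(u,v)\in E$. Its perfect matchings correspond to the full cycle packings of $G$.

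**Lemma 1.**

1. *A digraph is peelable if and only if each of its components is peelable.*
2. *Let $(v_1,\dots,v_t)$ be a peeling chain of $G$ in which $v_t$ is not rooted. Then there are a component $C$ of $G[\{v_1,\dots,v_{t-1}\}]$ and edges $(u,v_t)$, $(v_t,w)$ of $G$, with $u,w$ in $C$, such that $C$ together with $v_t$ and these two edges is peelable.* ⋄

*Proof.* Every cycle lies in one component. Hence a complete chain restricts to a complete chain of each component, and complete chains of the components can be concatenated. This proves the first item.

For the second, let $M$ and $M'$ be perfect matchings for the first $t-1$ and the first $t$ vertices. The only vertices of degree one in $M\triangle M'$ are $r_{v_t}$ and $c_{v_t}$, so they are the ends of an alternating path $P$. Since $v_t$ is not rooted, $P$ has interior vertices. These form a path, which lies in $B(C)$ for a single component $C$. Switching the restriction of $M$ to $B(C)$ along $P$ gives a full cycle packing of $C$ together with $v_t$ and the two end edges of $P$. We may therefore append $v_t$ to a complete chain of $C$. □

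Logarithms are natural, and *with high probability* (whp) means with probability tending to one as the number of vertices grows. Besides Markov's inequality and Chernoff bounds, we use two known results.

**Theorem 1** (Frieze, 1988). *For fixed $\varepsilon>0$ and $q\ge(1+\varepsilon)\log N/N$, a randomized polynomial-time algorithm finds a Hamilton cycle in $D(N,q)$ whp.* ⋄

**Theorem 2** (Bourgain, appendix to Friedgut, 1999; in the form given by Friedgut et al., 2016, Section 2). *For all $C,\tau>0$ there are $b,\delta,\eta>0$ with the following property. Let $X$ contain each element of a finite ground set independently with probability $p$, where $p\to0$ as the ground set grows. Let $\mathcal A$ be an increasing family and $\mu(p)=\mathbb P[X\in\mathcal A]$. If $\tau<\mu(p)<1-\tau$ and $p\mu'(p)\le C$, then there is a family $\mathcal B$ of sets of size at most $b$ such that $X$ contains a member of $\mathcal B$ with probability greater than $\eta$, and*
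$$\mathbb P[X\in\mathcal A\mid B\subseteq X]>\mu(p)+\delta\qquad\text{for every }B\in\mathcal B.$$ ⋄

## 3 Reduction to scaffolds

Near $p_*$, an additional vertex multiplies the expected number of copies of a small subgraph by about $n$, while an additional edge multiplies it by about $n^{-1/2}$. We therefore expect a short peeling chain to use as few edges as possible.

**Definition 1.** A *scaffold* is a peelable digraph $H$ such that $B(H)$ is a tree. A *cluster* of a digraph $G$ is a nonempty vertex set $S$ such that $G[S]$ is connected and peelable. ∘

A scaffold with $k$ vertices is connected and has exactly $2k-1$ edges. It may have several self-loops. By Lemma 1, every vertex on a peeling chain belongs to a cluster.

**Lemma 2.** *Let $k\ge2$ and let $H$ be a connected peelable digraph. Either $H$ is a scaffold with fewer than $k$ vertices, or it contains one of the following subgraphs:*

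- *(a) a scaffold with exactly $k$ vertices;*
- *(b) two disjoint scaffolds joined by an edge, each with fewer than $k$ vertices and together with at least $k$;*
- *(c) a scaffold with fewer than $k$ vertices, with one further edge on its vertex set.* ⋄

*Proof.* Suppose that $H$ contains none of these, and let $(v_1,v_2,\dots)$ be a complete chain. We rebuild $H$ in stages. At stage $t$, we first add $v_t$ with its self-loop if it is rooted, and otherwise with the two edges given by Lemma 1. We then add the remaining edges of $H[\{v_1,\dots,v_t\}]$ one at a time.

We claim that every component of the current digraph is always a scaffold with fewer than $k$ vertices. A new rooted vertex is a scaffold with one vertex. Any other new vertex attaches two leaves to the tree of one component and keeps that component peelable. The result is a scaffold, and it has fewer than $k$ vertices because (a) is excluded.

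A remaining edge cannot fall inside a component, because (c) is excluded. If it joins two components, then it joins their trees into one tree, and the union is peelable. This scaffold has fewer than $k$ vertices because (b) is excluded. The claim follows, and at the end the only component is $H$. □

## 4 Counting scaffolds via elimination trees

Let $s_k$ be the number of scaffolds with vertex set $\{1,\dots,k\}$. Counting peeling chains directly would count each scaffold many times, because steps that change disjoint parts of the matching can be taken in either order. We instead record only the order of events seen at each vertex, in the spirit of Cartier and Foata (1969).

**Definition 2.** A word is *reduced* if no two consecutive letters are equal. A *word system* on an undirected tree $R$ assigns to each vertex a reduced word, possibly empty, whose letters are edges at that vertex, so that every edge occurs equally often in the words of its two ends. We write $f(R)$ for the number of word systems on $R$, and $F_k$ for the sum of $f(R)$ over all trees with vertex set $\{1,\dots,k\}$. ∘

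**Lemma 3.** *For every $k\geq1$, we have $s_k\le2^{k-1}F_k$.* ⋄

*Proof.* For each scaffold $H$, fix a complete chain $(v_1,\dots,v_k)$. Let $M_t$ be the perfect matching for its first $t$ vertices, which is unique because $B(H)$ is a tree, and let $M_0=\emptyset$. For the same reason, $M_{t-1}\triangle M_t$ is a single path $P_t$ from $r_{v_t}$ to $c_{v_t}$.

*Records.* A *period* of an edge $e$ is a maximal interval of times $t$ for which $e\in M_t$. The *record* of a vertex $x$ of $B(H)$ lists the edges that successively cover $x$, with one letter for each period. A record is reduced and ends with an edge of $M_k$. The $i$-th occurrence of an edge, in the record of either end, corresponds to its $i$-th period.

The records allow us to find $c_v$ from $r_v$ without knowing the labels of the column vertices. Let $v=v_t$. The path $P_t$ starts with the first letter of the record of $r_v$. Suppose that it has reached a column vertex $y$ along an edge $e$ whose $i$-th period begins at time $t$. If the $i$-th occurrence of $e$ is the first letter of the record of $y$, then $y=c_v$. Otherwise, the preceding letter is, say, the $j$-th occurrence of an edge $e'=yx$, whose period ends at time $t-1$. The path continues along $e'$, and then along the edge that follows the $j$-th occurrence of $e'$ in the record of $x$. That occurrence marks a period beginning at time $t$, so we can repeat. The rule does not use the value of $t$.

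*Contraction.* Contract the edges of $M_k$, and give the label $v$ to the contracted vertex containing $r_v$. This yields a tree $R$ on $\{1,\dots,k\}$. For each of its $k-1$ edges, we store one bit saying which end supplies the row vertex.

Next, we merge the two records at each contracted edge $e$. If $e$ has $m$ periods, the row record and the column record have the forms
$$U_0\,e\,U_1\,e\cdots U_{m-1}\,e\qquad\text{and}\qquad W_0\,e\,W_1\,e\cdots W_{m-1}\,e,$$
where only $U_0$ and $W_0$ can be empty. Discard the letters $e$ and the empty blocks, and write the remaining $U$-blocks and $W$-blocks alternately, keeping their orders. If one side has more blocks, start with that side. If both have $m-1$ blocks, start with a $U$-block, and if both have $m$, start with a $W$-block.

The two sides use disjoint alphabets, so the merged word is reduced and its blocks can be read off. The numbers of blocks and the starting side determine $m$, with the empty word corresponding to $m=1$. Hence the merged word determines both records. The merged words form a word system on $R$.

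*Decoding.* The tree $R$ and the bits determine $B(H)$ apart from its column labels. The word system determines the records, and these determine the column labels. The encoding is therefore injective. □

An *elimination tree* of a connected graph is built by choosing a root vertex and attaching to it an elimination tree of each component left by its removal. Elimination trees index the vertices of the graph associahedron (Carr and Devadoss, 2006).

**Proposition 1.** *For every tree $R$,*
$$f(R)=\sum_{v\in V(R)}\ \prod_{C\text{ a component of }R-v}f(C).\tag{1}$$
*Consequently, $f(R)$ is the number of elimination trees of $R$.* ⋄

*Proof.* Root $R$ at a vertex $\rho$. For $v\ne\rho$, let $N_v(m)$ count the choices of reduced words at $v$ and its descendants that agree in their counts on all edges below $v$, and in which the parent edge of $v$ occurs $m$ times. Let $\kappa(i,m)$ be the number of compositions of $i$ into $m$ positive parts, with $\kappa(0,0)=1$.

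Working up from the leaves, define polynomials $h_v$ and $g_v$ by
$$h_v(x)=\sum_j h_{v,j}\frac{x^j}{j!}=\prod_{u\text{ a child of }v}g_u(x),\qquad g_v(x)=\sum_i g_{v,i}\frac{x^i}{i!},\qquad g_{v,i}=\sum_{j\ge i-1}h_{v,j}.$$
We claim that
$$N_v(m)=\sum_i g_{v,i}\,\kappa(i,m).\tag{2}$$

Assume (2) for the children of $v$, and let $e$ be the parent edge of $v$. Then $N_v(m)$ is the total weight of the reduced words at $v$ with $m$ letters $e$, where a child edge $vu$ occurring $m_u$ times contributes the factor $N_u(m_u)$. By (2), this factor amounts to choosing a number $i$, with weight $g_{u,i}$, and expanding the $m_u$ occurrences into nonempty runs of total length $i$. This is the usual passage from reduced words to arbitrary words (Flajolet and Sedgewick, 2009). It produces, exactly once, each word that has $m$ letters $e$ with no two adjacent.

Deleting the letters $e$ leaves an arbitrary word in the child edges. The words of length $j$ have total weight $h_{v,j}$, and the letters $e$ can be put back in $\binom{j+1}{m}$ ways. Hence
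$$N_v(m)=\sum_j h_{v,j}\binom{j+1}{m}=\sum_jh_{v,j}\sum_{i=0}^{j+1}\kappa(i,m),$$
which is (2). The same argument at the root gives $f(R)=\sum_jh_{\rho,j}$.

Now we use the identity
$$\int_0^\infty \mathrm e^{-\max(y-x,0)}\,\frac{y^j}{j!}\,dy=\sum_{i=0}^{j+1}\frac{x^i}{i!}\qquad(x\ge0).$$
It shows that $g_v(x)=\int_0^\infty \mathrm e^{-y+\min(x,y)}h_v(y)\,dy$ and $f(R)=\int_0^\infty \mathrm e^{-y}h_\rho(y)\,dy$. Substituting repeatedly, we obtain
$$f(R)=\int_{[0,\infty)^{V(R)}}\exp\Big(-\sum_{v}x_v+\sum_{uv\in E(R)}\min(x_u,x_v)\Big)\,dx.\tag{3}$$

Split this integral according to the vertex $v$ at which $x$ is smallest, and write $x_v=z$ and $x_u=z+y_u$ for $u\ne v$. A tree has one more vertex than it has edges, so $z$ contributes $\int_0^\infty \mathrm e^{-z}dz=1$. The edges at $v$ disappear from the exponent, and what remains is the product of the integrals (3) for the components of $R-v$. This proves (1), which is also the recursion counting elimination trees. □

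For instance, the paths with one, two and three vertices carry $1$, $2$ and $5$ word systems. It remains to sum over all trees. We make no attempt to optimize the polynomial factor.

**Theorem 3.** *For every $k\ge1$, we have $s_k\le2^{k-1}k^{47}(k!)^2$.* ⋄

*Proof.* Let $\varphi_k=F_k/k!$. To specify a tree with a distinguished vertex $v$, we choose the components left by removing $v$ and, in each component, the neighbour of $v$. By (1) and the exponential formula,
$$\sum_{k\ge0}\varphi_{k+1}x^k=\exp\Big(\sum_{j\ge1}j\varphi_jx^j\Big)$$
as formal power series. Differentiation gives $k\varphi_{k+1}=\sum_{j=1}^kj^2\varphi_j\varphi_{k+1-j}$. Thus the numbers $a_k=\varphi_{k+1}/k!$ satisfy $a_0=1$ and
$$a_k=a_{k-1}+\sum_{j=1}^{k-1}\frac jk\binom kj^{-1}a_{j-1}a_{k-j}.$$

The sequence is nondecreasing. Since $\binom kj\ge k$ in the sum, induction gives $a_k\le2^k$. It follows that $a_{j-1}a_{k-j}\le2^{i}a_{k-1}$, where $i=\min(j,k-j)$. For $1\le i\le k/2$, we also have
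$$\binom ki\ge\frac{k}{2i}\binom{2i}{i}\ge\frac{k\,4^i}{4i^2}.$$
Therefore
$$a_k\le a_{k-1}\Big(1+\frac8k\sum_{i\ge1}i^22^{-i}\Big)=a_{k-1}\Big(1+\frac{48}{k}\Big)\le a_{k-1}\Big(\frac{k+1}{k}\Big)^{48},$$
and $a_k\le(k+1)^{48}$. Hence $F_k=k!\,(k-1)!\,a_{k-1}\le k^{47}(k!)^2$, and Lemma 3 completes the proof. □

## 5 Sparse random digraphs are not peelable

Theorem 3 shows that the expected number of scaffolds decreases exponentially with their size, up to a size of about $1/(2np^2)$. Below $p_*$, it becomes negligible before that size is reached.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$, let $p\le(1-\varepsilon)p_*$, and let $k=\lceil\frac{1+\varepsilon}{2}\log n\rceil$. Whp, every cluster of $D(n,p)$ induces a scaffold with fewer than $k$ vertices, and the sizes of all clusters sum to less than $\sqrt n$. In particular, whp fewer than $\sqrt n$ vertices lie on peeling chains, and $D(n,p)$ is not peelable.* ⋄

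*Proof.* Since $(1-\varepsilon)^2(1+\varepsilon)<1$, we have $2np^2\le1/k$ for large $n$. Let $E_j$ be the expected number of subgraphs of $D(n,p)$ that are scaffolds with $j$ vertices. For $j\le k$, Theorem 3 and the bound $j!\le j^{j+1}\mathrm e^{1-j}$ give
$$E_j=\binom nj s_j\,p^{2j-1}\le np\;j^{47}\,j!\,(2np^2)^{j-1}\le np\;j^{49}\,\mathrm e^{1-j}.\tag{4}$$

Both $np$ and $n^2p^3$ are at most $\sqrt n$, while $\mathrm e^{-k}\le n^{-(1+\varepsilon)/2}$. The expected numbers of the subgraphs (a), (b) and (c) of Lemma 2 are therefore at most, respectively,
$$\begin{aligned}
E_k&=O\big(np\,k^{49}\mathrm e^{-k}\big)=o(1),\\
\sum_{i,j<k,\ i+j\ge k}2ijp\,E_iE_j&=O\big(n^2p^3k^{102}\mathrm e^{-k}\big)=o(1),\\
\sum_{j<k}j^2p\,E_j&=O(np^2)=o(1).
\end{aligned}$$
So whp none of them occurs, and by Lemma 2 every cluster induces a scaffold with fewer than $k$ vertices. By (4), the expected sum of the sizes of such scaffolds is $\sum_{j<k}jE_j=O(np)=o(\sqrt n)$. Markov's inequality gives the remaining claims. □

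## 6 Denser random digraphs are peelable

For the upper bound, we restrict attention to chains in which the number of ways to continue grows at every step.

**Definition 3.** A sequence $(v_1,\dots,v_k)$ of distinct vertices is a *Hessenberg chain* if $v_1$ is rooted and, for every $t\ge2$, the digraph contains the edge $(v_{t-1},v_t)$ and an edge $(v_t,v_j)$ with $j<t$. ∘

**Lemma 4.** *Every Hessenberg chain is a peeling chain.* ⋄

*Proof.* The first vertex is covered by its self-loop. For $t\ge2$, use the cycle $v_j\to\cdots\to v_t\to v_j$, and cover $v_1,\dots,v_{j-1}$ by induction. □

A Hessenberg chain of length $t$ has about $tnp^2$ extensions. Its growth becomes self-sustaining near $t=1/(np^2)$, and a given rooted vertex gets that far with probability about $\exp(-1/(np^2))$. There are $n^{1/2+o(1)}$ rooted vertices, so one of them should succeed once $np^2>2/\log n$.

Throughout this section, let $L=\lceil\log^3n\rceil$.

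**Lemma 5.** *Fix $\gamma>\sqrt2$ and let $p=\gamma p_*$. A polynomial-time algorithm finds a Hessenberg chain of length $L$ in $D(n,p)$ whp.* ⋄

*Proof.* Choose constants $\alpha\in(0,1/2)$ and $\theta\in(0,1)$ with $\theta\alpha\gamma^2>1$. Set $K=\alpha\log n$, $N=\lceil\theta n\rceil$ and $\ell=\lceil L^2n^\alpha\rceil$. For $1\le t<L$, let
$$q_t=p\big(1-(1-p)^t\big),\qquad N_t=\min\big(N,\lceil1/q_t\rceil\big),\qquad m_t=N_tq_t.$$
Since $q_t=(1-o(1))tp^2$ uniformly in $t$, for large $n$ we have
$$\min(1,t/K)\le m_t\le1+p.\tag{5}$$

*The search.* Reveal all self-loops and mark the rooted vertices. Whp their number is between $np/2$ and $2np$, so it exceeds $\ell$. From each of $\ell$ rooted vertices, we grow a search tree down to level $L$, with the rooted vertex at level $1$.

To expand a vertex $v_t$ at level $t<L$, with ancestors $v_1,\dots,v_{t-1}$, take the first $N_t$ unmarked vertices $w$ and test each pair $(v_t,w)$. Whenever this edge is present, mark $w$ and test the pairs $(w,v_1),\dots,(w,v_t)$. If one of those edges is present, make $w$ a child of $v_t$. The search stops if fewer than $N$ vertices are unmarked before an expansion. It makes at most $n$ expansions, and every branch is a Hessenberg chain.

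No pair is tested twice. Indeed, apart from self-loops, the pairs leaving a vertex are tested on only two occasions: towards marked vertices when it is marked, and towards unmarked vertices when it is later expanded. Given the past, the number of children of $v_t$ is therefore binomial with parameters $N_t$ and $q_t$. We may couple the search with $\ell$ independent branching processes having these offspring laws, so that the two agree unless the search stops early.

*Survival.* Let $Z_t$ be the size of level $t$ in one such process, and let $\nu_t=\mathbb E Z_t=m_1\cdots m_{t-1}$. By (5),
$$n^{-\alpha}=\mathrm e^{-K}\le\frac{\lfloor K\rfloor!}{K^{\lfloor K\rfloor}}\le\nu_t\le(1+p)^L\le2.$$
The variance of a binomial variable is at most its mean, so $\mathbb EZ_{t+1}^2\le m_t^2\,\mathbb EZ_t^2+\nu_{t+1}$. Dividing by $\nu_{t+1}^2$ and iterating gives
$$\frac{\mathbb EZ_L^2}{\nu_L^2}\le\sum_{t=1}^L\frac1{\nu_t}\le Ln^\alpha .$$
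By the Cauchy–Schwarz inequality, $\mathbb P[Z_L>0]\ge1/(Ln^\alpha)$. All $\ell$ processes fail to reach level $L$ with probability at most $\mathrm e^{-L}$.

*No early stop.* The processes contain at most $2\ell L$ vertices in expectation, hence at most $\ell L^2$ whp. Also, whp all out-degrees are at most $2np$. The number of marked vertices is then at most
$$2np\,(1+\ell L^2)=n^{1/2+\alpha+o(1)}=o(n),$$
so the search does not stop early. □

A chain of length $L$ can be completed with a small additional density of edges.

**Lemma 6.** *Fix $\delta>0$. Let $G_1$ be a digraph on $n$ vertices with a given Hessenberg chain $(v_1,\dots,v_L)$, and let $G_2\sim D(n,\delta p_*)$ be independent of both. A randomized polynomial-time algorithm whp extends the chain to a complete Hessenberg chain of $G_1\cup G_2$.* ⋄

*Proof.* Write $q=\delta p_*$ and $S=\{v_1,\dots,v_L\}$. Let $U$ be the set of vertices outside $S$ with an edge of $G_2$ into $S$, and let $W$ be the complement of $S\cup U$. Whp $|U|=(1+o(1))nLq=o(n)$, so that
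$$q|W|\ge q|U|=(\delta^2+o(1))\log^2n.$$

Condition on such a set $U$. All pairs whose head is outside $S$ remain independent. A given vertex lacks an out-neighbour in $U$, or lacks one in $W$, with probability at most $2\mathrm e^{-q|U|}=o(1/n)$. Hence whp every vertex has an out-neighbour in both sets. By Theorem 1, whp we also find Hamilton cycles in $G_2[U]$ and $G_2[W]$.

Append $U$ to the chain in the order of its cycle, starting at an out-neighbour of $v_L$. Then append $W$ in the order of its cycle, starting at an out-neighbour of the last vertex of $U$. Every vertex of $U$ has an edge back into $S$, and every vertex of $W$ has an edge back into $U$. □

**Theorem 5.** *Fix $\varepsilon>0$ and let $p\ge(\sqrt2+\varepsilon)p_*$. Whp $D(n,p)$ is peelable. Moreover, a randomized polynomial-time algorithm, depending only on $\varepsilon$, finds a complete peeling chain whp.* ⋄

*Proof.* Let $\gamma=\sqrt2+\varepsilon/3$ and $\delta=\varepsilon/3$. The union of independent digraphs $G_1\sim D(n,\gamma p_*)$ and $G_2\sim D(n,\delta p_*)$ has law $D(n,p')$ for some $p'\le(\sqrt2+2\varepsilon/3)p_*$.

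Given $G\sim D(n,p)$, draw an independent binomial number $M$ with parameters $n^2$ and $p'$. Whp $G$ has at least $M$ edges, and we keep $M$ of them chosen uniformly at random. The law of the resulting subgraph is within total variation distance $o(1)$ of $D(n,p')$. Assign each kept edge independently to $G_1$, to $G_2$ or to both, with the conditional probabilities of these three cases given membership in the union. Lemmas 4–6 now apply. □

**Remark 1.** Hessenberg chains with exactly one backward edge at each step give $k!\,(k-1)!$ scaffolds on $k$ labelled vertices. Up to polynomial terms, Theorem 3 exceeds this by the factor $2^k$. That factor accounts for the ratio $\sqrt2$ between our two bounds. ∇

## 7 A sharp threshold and a wide gap

Let $\mu_n(p)$ be the probability that $D(n,p)$ is peelable. It is a polynomial that increases strictly from $0$ to $1$ on $[0,1]$, and we define $p_c=p_c(n)$ by $\mu_n(p_c)=1/2$. Sharpness follows from the observation of Friedgut (1999) that coarse thresholds of graph properties occur at rational powers of $n$. We give the argument for digraphs with self-loops.

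**Theorem 6.** *We have*
$$\frac{1-o(1)}{\sqrt{n\log n}}\le p_c\le\frac{\sqrt2+o(1)}{\sqrt{n\log n}}.$$
*For every fixed $\varepsilon\in(0,1)$, moreover, $\mu_n((1-\varepsilon)p_c)\to0$ and $\mu_n((1+\varepsilon)p_c)\to1$.* ⋄

*Proof.* The bounds follow from Theorems 4 and 5. Suppose that one of the two limits fails. Along a subsequence, there is then a constant $\tau>0$ such that $\tau<\mu_n<1-\tau$ throughout $[(1-\varepsilon)p_c,p_c]$ or throughout $[p_c,(1+\varepsilon)p_c]$. By the mean value theorem, that interval contains a point $p=\Theta(p_*)$ with $p\mu_n'(p)\le2/\varepsilon$.

Apply Theorem 2 to $G\sim D(n,p)$. Up to isomorphism and isolated vertices, there are finitely many digraphs with at most $b$ edges. Along a further subsequence, we thus obtain a fixed digraph $Q$, with at least one edge, such that $G$ contains a copy of $Q$ with probability bounded away from zero, and
$$\mathbb P[G\text{ is peelable}\mid B\subseteq G]>\mu_n(p)+\delta\tag{6}$$
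for some copy $B$ of $Q$. By symmetry, the left side of (6) is the same for all copies.

If a subgraph of $Q$ has $v$ vertices and $e\ge1$ edges, then $n^vp^e$ is bounded away from zero. Since $np^2\to0$, this forces $e\le2v-1$, and then $n^vp^e\ge n^{1/2-o(1)}$. Let $X$ count the copies of $Q$ in $G$. Grouping pairs of copies by their common edges gives
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}=O\Big(\sum\frac1{n^vp^e}\Big)=o(1),$$
where the sum is over these subgraphs. The left side of (6) equals $\mathbb E[X\mathbf 1_{\text{peelable}}]/\mathbb EX$, which is at most $\mu_n(p)+\sqrt{\operatorname{Var}X}/\mathbb EX=\mu_n(p)+o(1)$. This contradicts (6). □

We now turn to the necessary conditions. Poças et al. (2026) call $G$ *Routh–Hurwitz* if some matrix in $\Sigma_G$ has a well-defined Routh–Hurwitz table with no zero entries other than those forced by the shape of the table. They call $G$ *SCC-Routh–Hurwitz* if each strongly connected component has this property. This is the strongest of their necessary conditions, and it implies packability.

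**Proposition 2.** *If $p\ge3\log n/n$, then whp $D(n,p)$ is strongly connected and Routh–Hurwitz.* ⋄

*Proof.* We may assume that $G\sim D(n,p)$ contains two independent copies of $D(n,1.5\log n/n)$. Whp the first has a Hamilton cycle, along which we label the vertices by $\mathbb Z/n\mathbb Z$. For each $j\in\{1,\dots,n\}$, the second contains an edge $(u,v)$ with $u-v\equiv j-1$, except with probability at most $n^{-1.5}$. So whp it contains one for every $j$.

Let $A_0\in\Sigma_G$ be the permutation matrix of the cycle. At $A_0$,
$$\frac{\partial\operatorname{tr}(A^j)}{\partial a_{uv}}=j\,(A_0^{j-1})_{vu},$$
which equals $j$ if $u-v\equiv j-1$ and is zero otherwise. Hence the map $A\mapsto(\operatorname{tr}A,\dots,\operatorname{tr}A^n)$ on $\Sigma_G$ has rank $n$ at $A_0$. By Newton's identities, the characteristic polynomials of the matrices in $\Sigma_G$ contain a nonempty open set of monic polynomials.

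The required property of the table is equivalent to the nonvanishing of finitely many polynomials in the coefficients (Poças et al., 2026, Proposition 6). None of these is identically zero, because the complete digraph is stable and hence Routh–Hurwitz by their Theorem 2. The property therefore holds somewhere in our open set. □

Combining this with Theorem 4 gives the announced gap.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. If $3\log n/n\le p\le(1-\varepsilon)p_*$, then whp $D(n,p)$ is SCC-Routh–Hurwitz but not peelable.* ⋄

**Remark 2.** In numbers of edges, the two scales are $n\log n$ and $n^{3/2}/\sqrt{\log n}$. The second is the smaller one for $7\le n\le93$. Experiments with a few dozen vertices should therefore not be expected to show the separation. ∇

## 8 Random instances are easy outside the critical window

Below the threshold, a digraph may have very many peeling chains, since different clusters can be combined freely. Theorem 4 shows that the clusters themselves are few. We can therefore decide peelability by listing them.

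**Lemma 7.** *Every cluster with at least two vertices is either a cluster together with one more vertex, or the union of two disjoint clusters.* ⋄

*Proof.* Let $S$ be a cluster, and let $v$ be the last vertex of a complete chain of $G[S]$. The vertex sets $C_1,\dots,C_r$ of the components of $G[S\setminus\{v\}]$ are clusters, and each is adjacent to $v$. If $r=1$, we are done. Otherwise, Lemma 1 gives an index $i$ such that $G[C_i\cup\{v\}]$ is peelable; if $v$ is rooted, any index will do. For $j\ne i$, the subgraph induced by $S\setminus C_j$ is connected and peelable. So $S$ is the union of the clusters $C_j$ and $S\setminus C_j$. □

**Algorithm 1** (Peelability test via cluster listing). *Input:* a digraph $G$ with $n$ vertices.

1. Let $\mathcal L$ consist of the sets $\{v\}$ with $v$ rooted.
2. While $|\mathcal L|\le n$, look for a set $S\notin\mathcal L$ such that $G[S]$ is connected and either
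   - $S$ is the union of two disjoint members of $\mathcal L$, or
   - $S$ is a member of $\mathcal L$ plus one vertex, and $B(G[S])$ has a perfect matching.

   Add $S$ to $\mathcal L$ if it exists, and otherwise leave the loop.
3. If $|\mathcal L|\le n$, return whether the vertex set of every component of $G$ belongs to $\mathcal L$.
4. Run the algorithm of Theorem 5. Return TRUE if it finds a complete peeling chain, and UNKNOWN otherwise.

**Theorem 7.** *Fix $\varepsilon\in(0,1)$. Algorithm 1 runs in polynomial time, and its answers TRUE and FALSE are correct on every digraph. On $D(n,p)$ with $p\le(1-\varepsilon)p_*$ or $p\ge(\sqrt2+\varepsilon)p_*$, it returns UNKNOWN with probability $o(1)$.* ⋄

*Proof.* The loop runs at most $n+1$ times. Each round examines $O(n^2)$ sets, with a connectivity test and at most one bipartite matching computation for each. The running time is therefore polynomial.

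Every set added to $\mathcal L$ is a cluster. If the loop ends with $|\mathcal L|\le n$, then $\mathcal L$ contains all clusters, by Lemma 7 and induction on their size. Step 3 is then correct by Lemma 1. Step 4 answers TRUE only when it has a complete chain.

If $p\le(1-\varepsilon)p_*$, Theorem 4 shows that whp there are fewer than $\sqrt n$ clusters, so Step 3 answers. If $p\ge(\sqrt2+\varepsilon)p_*$, Theorem 5 shows that Step 4 is reached and fails with probability $o(1)$. □

For comparison, the memoized backtracking test of Poças et al. (2026, Algorithm 3) starts from the set of rooted vertices. It adds one vertex at a time, subject to keeping a full cycle packing. On a digraph that is not peelable, it visits every set reachable in this way.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$. If $n^2p^3\to\infty$ and $p\le(1-\varepsilon)p_*$, then whp the backtracking test visits at least $2^{n^2p^3/2}$ sets on $D(n,p)$.* ⋄

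*Proof.* Whp there are $(1+o(1))np=o(n)$ rooted vertices. Go through them in turn, and try to pair each with an unused non-rooted vertex with which it forms a 2-cycle. Each attempt tests new pairs and succeeds with conditional probability $(1-o(1))np^2$. Hence whp we find at least $n^2p^3/2$ disjoint 2-cycles of this kind.

Any subset of their non-rooted ends can be added to the rooted vertices one at a time, by replacing self-loops with 2-cycles. By Theorem 4, whp the digraph is not peelable, so the test visits all these sets. □

At $p=p_*/2$, for instance, backtracking whp takes time at least $\exp(n^{1/2-o(1)})$, while Algorithm 1 whp answers in polynomial time.

## 9 Conclusion

We showed that peelability of $D(n,p)$ has a sharp threshold of order $(n\log n)^{-1/2}$. The necessary conditions for stability hold once the average out-degree reaches $3\log n$, whereas the sufficient condition needs an average out-degree of order $\sqrt{n/\log n}$. Between these scales, almost every pattern lies in the gap between the conditions. Outside a window of constant ratio around the threshold, peelability can be decided whp in polynomial time, despite being NP-complete.

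Two questions remain. We have not determined whether $p_c\sqrt{n\log n}$ converges, or where in $[1,\sqrt2]$ its limit would lie. We also do not know whether a polynomial-time algorithm can decide peelability whp throughout the window.
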